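# Reusable Biometric Identification Systems for Gaussian Source: Capacity Under Arbitrarily Weak Leakage of the Enrollment Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a hidden Gaussian biometric that is enrolled repeatedly in several identification systems. Each system uses a fixed encoder, and storage is unconstrained. An adversary collects all helper data and a Gaussian observation of each enrollment noise, which may be arbitrarily weak but not absent. For an unlimited number of enrollments, we determine the capacity region of the identification rates, the secrecy rates and the total privacy-leakage rate at a finite resolution, for both generated and chosen secrets. The region does not depend on the strength of the adversary's observation, and lattice helper data achieve it. With enrollment and identification correlations $\rho_1,\rho_2$, the key capacity falls from $\frac12\log\frac1{1-\rho_1^2\rho_2^2}$ to the positive part of $\frac12\log\frac{\rho_1^2}{1-\rho_1^2\rho_2^2}$. For systems that need independent keys, time sharing is optimal. We also treat a number of enrollments that is fixed independently of the block length. As this number grows, the key capacity of one system tends to the same value under an explicit low-noise condition, and it stays strictly below the single-enrollment value for all noisy channels.

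## I. Introduction

The identification capacity of a biometric identification system (BIS) was found in [2]. Secrecy and privacy constraints were studied in [3], and in [4] for hidden sources. Yachongka, Yagi and Oohama [1] obtained the capacity region for a hidden Gaussian source. In their region, identification and secrecy share the rate $C=-\frac12\log(1-\rho_1^2\rho_2^2)$. All these results concern one enrollment per user.

A biometric cannot be replaced, so it will be enrolled again and again. Boyen [5] showed that helper data which are safe once need not be safe twice. He defined reusability against an adversary who perturbs the readings, and built reusable schemes from linear codes and group symmetries. Multiple use was also studied in [6], [7], and under computational assumptions in [8]. For noisy enrollments of a discrete source, the full key rate is attainable under a symmetry condition [9], or for two enrollments with identical channels [10], [11]. Inner bounds for independent keys appear in [11], and [12] treats decoders that use the earlier helper data. To our knowledge, the price of reuse has not been determined for Gaussian sources.

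We consider an adversary who has no reading of the biometric but knows a fraction $\tau>0$ of the power of each enrollment noise, for instance by monitoring the sensor's environment. For one enrollment, the resulting loss of key rate vanishes with $\tau$. Under reuse it does not. With fixed encoders and no storage constraint, we prove the following.

1. For unlimited enrollments and every $\tau>0$, Theorem 1 gives the capacity region of any number of systems with different channels. The key capacity of one system is $(C+\log\rho_1)^+$. This has the form $\frac12\log\mathrm{SNR}$ in place of $\frac12\log(1+\mathrm{SNR})$. Such a loss is familiar from lattice coding, where it can be removed for the point-to-point channel [13]. Here no encoder removes it.
2. In the same setting, time sharing is optimal between identification and secrecy, and among systems with independent keys.
3. Theorem 2 treats $m$ enrollments, with $m$ independent of the block length. When the enrollment is clean enough, the key capacity is within $O(\sqrt{(\log m)/(\tau m)})$ of the same value. A strict loss holds for large $m$ for all noisy channels.

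Lattice helper data go back to [14] (see also [15]), and reuse through invariance is due to [5]. Our contribution lies mainly in the converses. The first shows that any encoder reveals exactly a coset of its group of periods. It then bounds what a decodable key can add to that coset, by adapting Courtade's maximal-correlation proof [16] of the monotonicity theorem of [17]. The second converse has no exact periodicity to use. It combines convexity of Gaussian log-likelihoods with a Hermite expansion.

## II. System Model and Converted System

### A. Notation and System Model

Logarithms are natural, $x^+=\max(x,0)$, and vectors have length $n$ unless stated otherwise. We write $\|U\|^2=\mathbb E|U|^2$ and $\operatorname{mmse}(G|U)=\|G-\mathbb E[G|U]\|^2$.

Each user has an independent hidden vector $X\sim\mathcal N(0,I_n)$. There are $L$ systems, and system $\ell$ has correlation coefficients $\rho_{1\ell},\rho_{2\ell}\in(0,1)$. After rescaling the enrollment output of [1], its two channels are
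$$Y=X+N,\qquad Z=\rho_{2\ell}X+\tilde N,$$
with independent noises $N\sim\mathcal N(0,u_\ell I_n)$ and $\tilde N\sim\mathcal N(0,(1-\rho_{2\ell}^2)I_n)$, where $u_\ell=\rho_{1\ell}^{-2}-1$. Put
$$\nu_\ell=\frac{1-\rho_{1\ell}^2\rho_{2\ell}^2}{\rho_{1\ell}^2},\qquad a_\ell=\log\rho_{1\ell},\qquad c_\ell=-\tfrac12\log\nu_\ell,\qquad C_\ell=c_\ell-a_\ell .$$
Per coordinate, $Y$ has variance $e^{-2a_\ell}$, and variance $\nu_\ell>u_\ell$ given $Z$. Thus $I(Y;Z)=nC_\ell$.

The encoder of system $\ell$ is a Markov kernel from $Y$ to a key $S\in[1:M_{S,\ell}]$ and helper data $J$ in a finite set of any size. This is the generated-secret model. The chosen-secret model is the special case in which $S$ is uniform and independent of $Y$. The decoder holds one helper value for each of $M_{I,\ell}$ users. It observes $Z$ from a uniformly chosen user and estimates that user's index and key.

Each user is enrolled $m\le\infty$ times in every system. The encoder stays the same, while the noise and the encoder's randomness, including any chosen key, are fresh. Each enrollment noise splits into independent parts
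$$N=T+N',\qquad T\sim\mathcal N(0,\tau u_\ell I_n),\quad N'\sim\mathcal N(0,(1-\tau)u_\ell I_n),$$
where $0<\tau\le1$. The adversary's view $E$ of a user consists of the pairs $(J,T)$ from all that user's enrollments. Other users' records are independent of these. The adversary can simulate any smaller $\tau$ by degrading $T$.

By symmetry, we protect the first enrollment in each system and denote its variables by $Y_\ell,N_\ell,S_\ell,J_\ell$. A subscript $A\subseteq[1:L]$ collects them over $\ell\in A$.

### B. Converted System

As in [1], it helps to regard $Y$ as the input. We say that a vector has *level* $c$ if its law is $\mathcal N(0,e^{-2c}I_n)$. Suppose $G$ has level $a$ and $G=P+G'$, where $P,G'$ are independent Gaussians and $G'$ has level $c\ge a$. Then we call $P$ a *level-$c$ predictor* of $G$. The law of $(G,P)$ depends only on $(a,c)$. A predictor can be degraded to any lower level by scaling it and adding noise.

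We use two standard facts. First, let $P_t$ be level-$t$ predictors of $G$ with $U-G-P_t$ Markov. The I-MMSE formula [18] gives
$$I(G;P_c|U)=\int_a^c e^{2t}\operatorname{mmse}(G|P_t,U)\,dt. \tag{1}$$
Second, let $U,U'$ be standard Gaussian vectors with coordinatewise correlation $\varrho$. If square-integrable functions $f,g$ have Hermite components $f_k,g_k$, Mehler's formula gives
$$\mathbb E\langle f(U),g(U')\rangle=\sum_{k\ge0}\varrho^k\,\mathbb E\langle f_k(U),g_k(U)\rangle . \tag{2}$$
In particular, $\|\mathbb E[f(U)|U']\|\le|\varrho|\,\|f(U)\|$ when $\mathbb Ef(U)=0$.

From now on, $P_c$ for $c\ge0$ denotes the value at time $1-e^{-2c}$ of a Brownian motion whose value at time $1$ is $X$. Its bridge is independent of everything else. Then $P_0=0$, and $P_c$ is a level-$c$ predictor of $X$. Moreover, **$P_c+N$ is a level-$c$ predictor of $Y$**.

**Lemma 1.** Suppose system $\ell$ has error probability at most $\delta$. Let $V$ be a predictor of $Y_\ell$ of level at least $c_\ell$, with $V-Y_\ell-(S_\ell,J_\ell)$ Markov. Then $S_\ell$ can be guessed from $(V,J_\ell)$ with error probability at most $\delta$. This applies to $V=X$, and to $V=P_c+N_\ell$ for $c\ge c_\ell^+$.

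*Proof.* A multiple of $Z$ is a level-$c_\ell$ predictor of $Y_\ell$. Degrade $V$ to that level, simulate the other users, and run the decoder. ∎

**Lemma 2.** Let $G\sim\mathcal N(0,vI_n)$ and $\phi=\mathbb E[G|U,S]$, with $S$ discrete. Suppose $U$ is $\mathcal F$-measurable and $S$ can be guessed from $\mathcal F$ with error probability at most $\varepsilon$. Then
$$\|\phi-\mathbb E[\phi|\mathcal F]\|^2\le5\sqrt\varepsilon\,nv .$$

*Proof.* Let $S^*$ be a conditionally independent copy of $S$ given $\mathcal F$, and put $\phi^*=\phi(U,S^*)$. Then $\Pr\{S\ne S^*\}\le2\varepsilon$ and $\mathbb E|\phi-\phi^*|^4\le16\,\mathbb E|G|^4\le48n^2v^2$. The left side equals $\frac12\|\phi-\phi^*\|^2$. By Cauchy–Schwarz, this is at most $\frac12\sqrt{96\varepsilon}\,nv$. ∎

## III. Statement of Results

### A. Problem Formulation and Main Results

Let $\mathcal A$ be a family of nonempty subsets of $[1:L]$ that contains all singletons and is closed under taking nonempty subsets. The keys indexed by each $A\in\mathcal A$ must be jointly secret. Put $c_A=\max_{\ell\in A}c_\ell$.

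For $m=\infty$, the leakage $I(X;E)$ is infinite whenever the helper data depend on $X$ (see Lemma 3). We therefore fix a resolution $c_0>0$ and measure the leakage about $P_{c_0}$. This vector describes $X$ with mean squared error $e^{-2c_0}$ per coordinate.

**Definition 1.** A nonnegative tuple $((R_{I,\ell},R_{S,\ell})_{\ell},R_L)$ is achievable if, for every $\delta>0$ and all large $n$, there are codes in which every decoder has error probability at most $\delta$ and
$$\log M_{I,\ell}\ge n(R_{I,\ell}-\delta),\qquad \log M_{S,\ell}\ge n(R_{S,\ell}-\delta)\qquad(1\le\ell\le L),$$
$$H(S_A|E)\ge\sum_{\ell\in A}\log M_{S,\ell}-n\delta\quad(A\in\mathcal A),\qquad I(P_{c_0};E)\le n(R_L+\delta).$$

Let $\mathcal B=\{0,c_0\}\cup\{a_\ell,c_\ell:1\le \ell\le L\}$.

**Theorem 1.** Let $m=\infty$ and $0<\tau\le1$. In both the generated- and chosen-secret models, a nonnegative tuple is achievable if and only if some random variable $\Theta$ with values in $\mathcal B$ satisfies
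$$R_{I,\ell}\le\mathbb E\big[(c_\ell-\max(\Theta,a_\ell))^+\big]\qquad(1\le\ell\le L), \tag{3}$$
$$\sum_{\ell\in A}R_{S,\ell}\le\mathbb E\big[\Theta\,\mathbf 1\{0\le\Theta\le c_A\}\big]\qquad(A\in\mathcal A), \tag{4}$$
$$R_L\ge\mathbb E\big[(c_0-\Theta^+)^+\big]. \tag{5}$$

In the optimal scheme, $\Pr\{\Theta=b\}$ is the fraction of coordinates reduced modulo a lattice that just tolerates noise of level $b$. We drop the index $\ell$ when $L=1$.

**Corollary 1.** Under the assumptions of Theorem 1:

(i) For $L=1$ and no privacy constraint, the key capacity is $c^+$. If $c>0$, the region is $R_I/C+R_S/c\le1$.

(ii) For $L=1$ and $c_0\ge c>0$, the privacy constraint adds exactly the inequality $R_L+R_S\ge c_0(R_I/C+R_S/c)$.

(iii) Suppose all $L$ keys must be jointly secret, every $c_\ell>0$, every $R_{I,\ell}=0$, and there is no privacy constraint. Then the region is $\sum_\ell R_{S,\ell}/c_\ell\le1$.

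*Proof.* If $c\le0$, then (4) forces $R_S=0$. If $c>0$, the inequalities in (i) and (ii) hold for the integrands of (3)–(5) at each value of $\Theta$. They are attained by placing mass $R_I/C$ at $a$, mass $R_S/c$ at $c$, and the rest at $c_0$.

For (iii), order $c_1\le\dots\le c_L$. Multiply (4) for $A=[1:j]$ by $1/c_j-1/c_{j+1}$, with $1/c_{L+1}=0$, and sum over $j$. The left side becomes $\sum_\ell R_{S,\ell}/c_\ell$, and the right side is at most $1$. Placing mass $R_{S,\ell}/c_\ell$ at each $c_\ell$ attains the bound. ∎

Next, let $R_S^*(m,\tau)$ be the key capacity in either model for $L=1$, $R_I=0$, finite $m$ and no privacy constraint. Here $n\to\infty$ with $m$ fixed. Put
$$\eta_m=\frac{2u}{\tau m}\log\Big(1+\frac{2m}u\Big).$$

**Theorem 2.** Let $0<\tau\le1$ and $m\ge1$. Then $R^*_S(m,\tau)\ge c^+$, and the following hold.

(i) If
$$(1-\nu)^3\ge64\,\nu u(1+u), \tag{6}$$
then $R_S^*(m,\tau)\le c+3\sqrt{\eta_m}$. Hence $R_S^*(m,\tau)\to c$ as $m\to\infty$.

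(ii) For all $\rho_1,\rho_2\in(0,1)$, with $g=\min(1,1/\nu)-\rho_1^2>0$,
$$R_S^*(m,\tau)\le C-\frac g{4+g}(C-c^+)+\frac{\sqrt{\eta_m}}{\rho_1}.$$

Since $u<\nu$, condition (6) holds whenever $\nu\le0.1$. For each fixed $\rho_2$, it also holds for all $\rho_1$ close enough to $1$.

### B. Examples

The table gives key capacities in bits. The first three channel pairs are among the examples of [1].

| $\rho_1^2$ | $\rho_2^2$ | Model of [1]: $C$ | Unlimited reuse, any $\tau>0$: $c^+$ |
|---|---|---|---|
| 3/4 | 2/3 | 0.50 | 0.29 |
| 15/16 | 2/3 | 0.71 | 0.66 |
| 3/4 | 14/15 | 0.87 | 0.66 |
| 1/2 | 14/15 | 0.45 | 0 |

The capacity is zero exactly when $\rho_1^2(1+\rho_2^2)\le1$. For equal channels this means $\rho_1^2\le(\sqrt5-1)/2$. It was observed in [1] that some enrollment noise helps to keep privacy leakage small. Under unlimited reuse with $\tau>0$, enrollment noise as strong as the signal rules out a key, however good the identification channel is.

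**Remark 1.** The assumption $\tau>0$ is necessary. For $\tau=0$, one can publish a linear syndrome of the signs of $Y$. The sign errors are independent of the signs of $X$, so the symmetric scheme of [9] gives a positive key rate for all channels and all $m$.

## IV. Proof of Theorem 1

### A. Converse Part

It suffices to treat the generated-secret model with $\tau<1$. Fix codes as in Definition 1. Let $\delta_n$ denote any quantity that depends only on $n$, $\delta$ and the fixed parameters, and vanishes as $n\to\infty$ and $\delta\downarrow0$. Secrecy and Fano's inequality give $(1-\delta)\log M_{S,\ell}\le n(C_\ell+\delta)+\log2$. So every Fano term involving keys is at most $n\delta_n$.

Let $p_\ell(j|y)$ be the law of the helper data, and put $q_\ell(j|x)=\mathbb E\,p_\ell(j|x+N'_\ell)$. Let $\Gamma\subseteq\mathbb R^n$ be the set of common periods of the continuous functions $q_\ell(j|\cdot)$. This is a closed subgroup. Put $W=X\bmod\Gamma$.

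**Lemma 3.** (i) $W$ is almost surely a function of $E$. (ii) Each $p_\ell(j|y)$ can be taken to depend only on $y\bmod\Gamma$. Consequently, the noises and helper data of all enrollments are jointly independent of $X$ given $W$.

*Proof.* Given $X=x$, the pairs $(T,J)$ of system $\ell$ are i.i.d. with density $f_T(t)q_\ell(j|x+t)$. So $E$ determines these laws almost surely. Since $f_T>0$, two points $x,x'$ give the same laws for all $\ell$ exactly when $x-x'\in\Gamma$. An injective Borel map between standard Borel spaces has a Borel inverse on its range. This proves (i).

For $v\in\Gamma$, the bounded function $p_\ell(j|\cdot+v)-p_\ell(j|\cdot)$ has zero convolution with a Gaussian. Taking Fourier transforms shows that it vanishes almost everywhere. The averages of $p_\ell(j|\cdot)$ over balls are therefore exactly $\Gamma$-invariant. By Lebesgue's differentiation theorem, their upper limit as the radius shrinks is an invariant version of $p_\ell(j|\cdot)$. ∎

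For $G$ of level $c\in\mathbb R$, define
$$\theta(c)=\frac{e^{2c}}n\big\|\mathbb E[G\,|\,G\bmod\Gamma]\big\|^2\in[0,1].$$
Now let $G$ have level $a$, and let $P$ be a level-$c$ predictor of it. Given $P$, knowing $G\bmod\Gamma$ is the same as knowing $(G-P)\bmod\Gamma$. Hence
$$\operatorname{mmse}(G|P,G\bmod\Gamma)=ne^{-2c}(1-\theta(c)). \tag{7}$$
Using $I(P;G\bmod\Gamma)=I(G;P)-I(G;P|G\bmod\Gamma)$ and (1), we get
$$I(P;G\bmod\Gamma)=n\int_a^c\theta(t)\,dt. \tag{8}$$

The next lemma is the main step. It says that a key decodable at level $c'$ cannot push the profile $\theta$ above $\theta(c')$ at any lower level.

**Lemma 4.** Let $c<c'$ and $r=e^{2(c'-c)}$. Let $G=G'+G''$ be a sum of independent Gaussians, where $G$ has level $c$ and $G'$ has level $c'$. Let $(U,S)$ be independent of $G'$ given $G$, with $S$ discrete, and put $\mathcal F=\sigma(U,G'')$. Suppose that
$$\mathbb E[G'|\mathcal F]=\mathbb E[G'\,|\,G'\bmod\Gamma],$$
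and that $S$ can be guessed from $\mathcal F$ with error probability at most $\varepsilon$. Then
$$\|\mathbb E[G|U,S]\|^2\le ne^{-2c}\big(\theta(c')+5\sqrt r\,\varepsilon^{1/4}\big).$$

*Proof.* Put $v=e^{-2c}$, $\phi=\mathbb E[G|U,S]$ and $\psi=\mathbb E[G'|\mathcal F]$. Since $\mathbb E[G'|G,U,S]=G/r$,
$$\|\phi\|^2=r\,\mathbb E\langle\phi,G'\rangle=r\,\mathbb E\langle\phi,\psi\rangle+r\,\mathbb E\langle\phi-\mathbb E[\phi|\mathcal F],\,G'-\psi\rangle .$$
The vector $\psi$ is a centered function of $G'$ alone, and $\|\psi\|^2=nv\theta(c')/r$. The correlation of $G'$ with $G$ is $r^{-1/2}$. By (2), the first term is therefore
$$r\,\mathbb E\langle\phi,\mathbb E[\psi|G]\rangle\le\|\phi\|\sqrt{nv\theta(c')}\le\tfrac12\|\phi\|^2+\tfrac12nv\theta(c').$$
By Lemma 2, the second term is at most $nv\sqrt{5r}\,\varepsilon^{1/4}$. Rearranging proves the claim. ∎

Taking $U=G\bmod\Gamma$ and $S$ constant shows that **$\theta$ is nondecreasing**.

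*Analysis of Identification Rate:* Fano's inequality, Lemma 3(ii) and (8) give
$$(1-\delta)\log M_{I,\ell}-\log2\le I(J_\ell;Z)\le I(Y_\ell\bmod\Gamma;Z)=n\int_{a_\ell}^{c_\ell}\theta(t)\,dt. \tag{9}$$

*Analysis of Privacy-Leakage Rate:* By Lemma 3(i) and (8),
$$I(P_{c_0};E)\ge I(P_{c_0};W)=n\int_0^{c_0}\theta(t)\,dt. \tag{10}$$

*Analysis of Secrecy Rate:* Fix $A\in\mathcal A$ and put $O=(N_A,J_A)$. Then
$$\begin{aligned}
H(S_A|E)&\overset{(a)}\le H(S_A|W,J_A)\\
&\le H(S_A|W,O)+I(X;N_A|W,J_A)+H(S_A|X,J_A)\\
&\overset{(b)}\le H(S_A|W,O)+n\delta_n\\
&\overset{(c)}\le I(S_A;P_{c_A^+}|W,O)+n\delta_n,
\end{aligned}$$
where

(a) follows from Lemma 3(i);

(b) follows from Lemma 3(ii) and from Lemma 1 with $V=X$;

(c) follows from Lemma 1 with $V=P_{c_A^+}+N_\ell$, for each $\ell\in A$.

If $c_A\le0$, the last mutual information is zero. Otherwise, by (1), it equals
$$\int_0^{c_A}e^{2t}\big[\operatorname{mmse}(X|P_t,W,O)-\operatorname{mmse}(X|P_t,W,O,S_A)\big]dt .$$
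The first MMSE is given by (7), because $O$ is independent of $X$ given $W$. For the second, apply Lemma 4 with
$$G=X-P_t,\qquad G'=X-P_{c_A},\qquad U=(P_t,W,O),\qquad S=S_A.$$
Here $\mathcal F=\sigma(P_t,P_{c_A},W,O)$. The hypothesis on $\mathbb E[G'|\mathcal F]$ follows from Lemma 3(ii) and the independence of $G'$ from $(P_t,P_{c_A})$. Lemma 1 gives $\varepsilon\le L\delta$. Thus the second MMSE is at least $ne^{-2t}(1-\theta(c_A)-\delta_n)$, and
$$H(S_A|E)\le n\int_0^{c_A^+}\big(\theta(c_A)-\theta(t)\big)dt+n\delta_n. \tag{11}$$

Finally, list $\mathcal B$ as $b_1<\dots<b_p$. For $i<p$, let $\Pr\{\Theta\le b_i\}$ be the average of $\theta$ over $[b_i,b_{i+1}]$, and let $\Pr\{\Theta\le b_p\}=1$. Since $\theta$ is nondecreasing, this defines a law on $\mathcal B$ with $\theta(b)\le\Pr\{\Theta\le b\}$ for all $b\in\mathcal B$. For $b<b'$ in $\mathcal B$,
$$\int_b^{b'}\theta(t)\,dt=\int_b^{b'}\Pr\{\Theta\le t\}\,dt=\mathbb E\big[(b'-\max(\Theta,b))^+\big].$$
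Also,
$$\int_0^{c_A^+}\Pr\{t<\Theta\le c_A\}\,dt=\mathbb E\big[\Theta\,\mathbf 1\{0\le\Theta\le c_A\}\big].$$
So (9)–(11) give (3)–(5) up to $\delta_n$. Compactness of the set of laws on $\mathcal B$ completes the converse. ∎

**Remark 2.** When $L=1$ and $c\le0$, the attack recovers the key at every block length. Lemma 1 gives guesses $s_1(X,J)$ and $s_2(N,J)$, each wrong with probability at most $\delta$. The adversary samples $N^*$ from the law of $N$ given $(W,J)$. By Lemma 3, $(X,J,N^*)$ has the law of $(X,J,N)$. Hence $s_2(N^*,J)=S$ with probability at least $1-3\delta$.

### B. Achievability Part

*Overview:* We use Poltyrev's theorem [19], [20]. For all $b\in\mathbb R$ and $\epsilon>0$, there are lattices in $\mathbb R^k$ of covolume $(2\pi e)^{k/2}e^{-k(b-\epsilon)}$ whose open Voronoi cell contains a level-$b$ Gaussian vector with probability tending to $1$ as $k\to\infty$. By convexity of the cell, the same holds at higher levels.

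Fix $\Theta$ satisfying (3)–(5), and take $3\epsilon$ smaller than every positive element of $\mathcal B$. For each $b$ in the support of $\Theta$, form a layer of $k_b=n\Pr\{\Theta=b\}+O(1)$ coordinates and choose such a lattice $\Lambda_b$. All systems use the product lattice. Write $y=\lfloor y\rfloor+\{y\}$, with $\lfloor y\rfloor$ in the lattice and $\{y\}$ in a fundamental parallelepiped.

System $\ell$ publishes $\{Y\}$, which we quantize at the end. Let $K_\ell$ be the part of $\lfloor Y\rfloor$ in the layers with $0<b\le c_\ell$. The key is $h_\ell(K_\ell)$, for a function $h_\ell$ chosen below. Set
$$M_{I,\ell}=\lfloor e^{n(R_{I,\ell}-4\epsilon)^+}\rfloor,\qquad M_{S,\ell}=\lfloor e^{n(R_{S,\ell}-4\epsilon)^+}\rfloor.$$
We abbreviate "with probability tending to one" as w.h.p. Within one layer we write $k=k_b$, and vectors denote their components in that layer.

*Analysis of Error Probability:* In a layer with $b\le c_\ell$, the point of $\{Y\}+\Lambda_b$ nearest to $\mathbb E[Y|Z]$ is $Y$ w.h.p. So the key is recovered once the user is identified.

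For identification, consider a layer with $b':=\max(b,a_\ell)<c_\ell$. The density $f(\{Y\}|Z)$ is at least the Gaussian density of $Y-\mathbb E[Y|Z]$. Hence w.h.p.
$$f(\{Y\}|Z)\ge(2\pi e)^{-k/2}e^{k(c_\ell-\epsilon)}.$$

Next write $Y=P+G$, with $G$ of level $b'$ and independent of $P$. W.h.p., $G$ lies in the Voronoi cell and its density there is at most $\beta_0=(2\pi e)^{-k/2}e^{k(b'+\epsilon)}$. Restricted to this event, the law of $\{Y\}$ has density at most $\beta_0$. On the set where $f(\{Y\})>2\beta_0$, at least half the density comes from the complementary event. Thus $f(\{Y\})\le2\beta_0$ w.h.p.

The information density of $(\{Y\},Z)$ in this layer is therefore at least $k(c_\ell-b'-2\epsilon)-\log2$ w.h.p. If $M_{I,\ell}>1$, the decoder sums these information densities and accepts a user whose sum exceeds $\log M_{I,\ell}+n\epsilon$. By (3), the true user passes w.h.p. Any other user's data are independent of $Z$ and pass with probability at most $e^{-n\epsilon}/M_{I,\ell}$. The error probability vanishes.

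*Analysis of Secrecy Rate:* Give the adversary $W=\{X\}$ and all enrollment noises. These determine $E$. Put $D=\lfloor X\rfloor$, so that
$$\lfloor Y_\ell\rfloor=D+\lfloor W+N_\ell\rfloor .$$
In each layer, w.h.p., the density of $X$ is at most $(2\pi e)^{-k/2}e^{k\epsilon}$, and the density of $W$ is at least $e^{-k\epsilon}/\det\Lambda_b$. Their ratio is the conditional probability of $D$, so w.h.p.
$$p(D|W)\le e^{-k(b-3\epsilon)}. \tag{12}$$

We now use the collision argument behind the leftover hash lemma [21]. Draw all values of the functions $h_\ell$ independently and uniformly. Condition on the adversary's data. Restrict the law of $D$, which is a product over layers, to the values satisfying (12) in every layer with $b>0$. Let $\mu$ be the remaining mass, so that $\mathbb E\mu\to1$. Let $Q$ be the induced measure on $S_A$, and put $M_B=\prod_{\ell\in B}M_{S,\ell}$.

Classify two independent draws of $D$ by the set $B$ of those $\ell\in A$ for which $K_\ell$ agrees. Their keys then collide with probability $M_B/M_A$. Hence
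$$M_A\,\mathbb E_h\sum_s\Big(Q(s)-\frac\mu{M_A}\Big)^2\le\sum_{\emptyset\ne B\subseteq A}(M_B-1)\exp\Big(-\sum_{0<b\le c_B}k_b(b-3\epsilon)\Big).$$
By (4), the right side is $O(e^{-n\epsilon})$. By Cauchy–Schwarz, the average total variation distance between $S_A$ and a uniform key independent of the adversary's data tends to zero. Some fixed choice of the $h_\ell$ achieves this for all $A\in\mathcal A$. Continuity of entropy gives $H(S_A|E)\ge\log M_A-o(n)$.

*Analysis of Privacy-Leakage Rate:* We have $I(P_{c_0};E)\le I(P_{c_0};W)$, and the right side is a sum over layers. A layer with $b\le0$ contributes at most $kc_0$.

For $b>0$, put $c^*=\max(c_0,b)$. Nearest-point decoding recovers $D$ from $(P_{c^*},W)$ w.h.p. Consider the event that this decoding succeeds and (12) holds. Its probability tends to $1$. If $D$ and $P_{c^*}$ were independent given $W$, its probability would be at most $e^{-k(b-3\epsilon)}$. Data processing for divergence gives $I(D;P_{c^*}|W)\ge k(b-3\epsilon)-o(k)$. Thus the layer contributes at most
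$$I(P_{c^*};W)=kc^*-I(D;P_{c^*}|W)\le k\big((c_0-b)^++3\epsilon\big)+o(k).$$
Summing over layers and using (5) gives the privacy constraint for small $\epsilon$.

*Quantization and Chosen Secrets:* For fixed $n$, keep only $q$ binary digits of each coordinate of $\{Y\}$ in the lattice basis. By martingale convergence, the optimal decoder's error probability tends to its unquantized value as $q\to\infty$. Quantization gives the adversary nothing more.

For a chosen key, also publish its sum with $h_\ell(K_\ell)$ modulo $M_{S,\ell}$, as in [1]. These sums are uniform and independent of the sources and noises. The privacy leakage is unchanged, and the chosen keys have the same joint equivocation as the generated ones. ∎

**Remark 3.** Theorem 1 also holds in a perturbation model like that of [5]. Let $\tau=0$, but let the adversary add chosen shifts from an arbitrarily small ball to the unprotected enrollments. Repeating a countable dense set of shifts reveals $q_\ell(j|X+s)$ on that ball. This function is real analytic in $s$, so Lemma 3(i) still holds. Achievability is unchanged, since $W$, the noises and the shifts determine the published cosets.

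## V. Proof of Theorem 2

The lower bound follows from Section IV-B. For the upper bounds, fix a code and keep the notation $\delta_n$. Put $M=(S,J)$ and $\sigma^2=1+u=\rho_1^{-2}$.

Here we index predictors by their precision $\lambda=e^{2t}$, where $t$ is the level. Let $V_\lambda$ be a predictor of $Y$ with precision $\lambda$ and with $V_\lambda-Y-M$ Markov. Define
$$\Delta(\lambda)=\tfrac1n\operatorname{mmse}(Y|V_\lambda,M),\qquad d=\Delta(1/\nu).$$
The function $\Delta$ is nonincreasing. By (1),
$$I(M;V_\lambda)=\frac n2\log(\lambda\sigma^2)-\frac n2\int_{\rho_1^2}^\lambda\Delta(x)\,dx. \tag{13}$$

*Step 1: The adversary estimates the noise almost as well as if it knew $X$.* Degrade $T$ to the fraction $\min(\tau,\frac12)$. Let $E^-$ consist of the other $m-1$ records. The records are i.i.d. given $X$, so their successive contributions to the mutual information with $X$ are nonincreasing. Their total is at most $\frac n2\log(1+2m/u)$. Therefore
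$$I(X;T|E^-,J)\le\frac n{2m}\log(1+2m/u).$$
The left side equals $I(N;T|E^-,J)-I(N;T|X,E^-,J)$. Also, $T$ observes $N$ in Gaussian noise at signal-to-noise parameter at least $\tau/(2u)$. Apply (1) to both terms. For some predictor $T^\circ$ of $N$ degraded from $T$, the data $F=(E^-,J,T^\circ)$ satisfy
$$\operatorname{mmse}(N|F)-\operatorname{mmse}(N|X,F)\le n\eta_m. \tag{14}$$

The vector $X^\circ=X+T^\circ$ is a predictor of $Y$, with residual variance $u^\circ\in(0,u]$. For $\lambda\ge1$, put $P=P_{(\log\lambda)/2}$ and take $V=V_\lambda=P+N$. Define
$$\zeta=N-\mathbb E[N|F,P],\qquad\zeta^\circ=Y-\mathbb E[Y|X^\circ,M].$$
We have $N-\mathbb E[N|X,F,P]=Y-\mathbb E[Y|X^\circ,J]$. By (14) and orthogonality, this vector is within $\sqrt{n\eta_m}$ of $\zeta$. By Lemmas 1 and 2, it is within $\sqrt n\,\delta_n$ of $\zeta^\circ$. Thus
$$\|\zeta-\zeta^\circ\|\le\sqrt n(\sqrt{\eta_m}+\delta_n),\qquad\|\zeta^\circ\|^2\le nd. \tag{15}$$

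*Step 2: The estimate replaces the noise.* For pairs $(s,j)$ of positive probability, put
$$\Phi_{s,j}(v)=\log\Pr\{S=s,J=j|V=v\}+\lambda|v|^2/2,$$
and define $\Phi_j$ in the same way from $\Pr\{J=j|V=v\}$. These are logarithms of Laplace transforms. They are therefore convex, and $\nabla\Phi_M(V)=\lambda\hat Y$, where $\hat Y=\mathbb E[Y|V,M]$. With $\hat V=\mathbb E[V|F,P]=V-\zeta$,
$$\begin{aligned}
H(S|F,P)&\overset{(a)}\le\mathbb E\big[\Phi_J(\hat V)-\Phi_M(\hat V)\big]\\
&\overset{(b)}\le\mathbb E\big[\Phi_J(V)-\Phi_M(V)\big]+\lambda\,\mathbb E\langle\hat Y,\zeta\rangle\\
&=H(S|J,V)+\lambda\,\mathbb E\langle\hat Y,\zeta\rangle,
\end{aligned}$$
where

(a) bounds entropy by the cross-entropy of the posterior $\Pr\{S=\cdot\,|J,V=v\}$ evaluated at $v=\hat V$;

(b) uses conditional Jensen for $\Phi_J$, and the tangent plane of $\Phi_M$ at $V$.

Moreover, $H(S|E)\le H(S|F,P)+I(X;P)$ and $I(X;P)=\frac n2\log\lambda$.

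Suppose $\nu<1$ and $1\le\lambda\le1/\nu$. Put $\Psi(\lambda)=\frac12\int_\lambda^{1/\nu}\Delta(x)\,dx$. Fano's inequality and (13) give
$$H(S|J,V)\le I(M;V_{1/\nu})-I(M;V_\lambda)+n\delta_n=n\big(c-\tfrac12\log\lambda-\Psi(\lambda)+\delta_n\big).$$
If $\nu\ge1$, take $\lambda=1$ and $\Psi=0$. Then Lemma 1 gives $H(S|J,V)\le n\delta_n$.

In both cases, (15) and $\|\hat Y\|\le\sigma\sqrt n$ yield
$$\frac1nH(S|E)\le c^+-\Psi(\lambda)+\frac\lambda n\mathbb E\langle\hat Y,\zeta^\circ\rangle+\lambda\sigma\sqrt{\eta_m}+\delta_n. \tag{16}$$

*Step 3: Proof of (ii).* Put $\lambda^*=\min(1,1/\nu)$. At $\lambda=1$,
$$\mathbb E\langle\hat Y,\zeta^\circ\rangle=\|\zeta^\circ\|^2-\mathbb E\langle Y-\hat Y,\zeta^\circ\rangle\le2n\Delta(\lambda^*).$$
So (16) gives
$$\tfrac1nH(S|E)\le c^++2\Delta(\lambda^*)+\sigma\sqrt{\eta_m}+\delta_n .$$
On the other hand, $H(S|E)\le I(M;Z)+n\delta_n$. By (13), this gives
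$$\tfrac1nH(S|E)\le C-\tfrac g2\Delta(\lambda^*)+\delta_n .$$
Combining the two bounds with weights $g/(4+g)$ and $4/(4+g)$ eliminates $\Delta(\lambda^*)$ and proves (ii).

*Step 4: Proof of (i).* Condition (6) implies $\nu<1$. Let $1<\lambda\le1/\nu$ and $v=1/\lambda$. Given $(Y,M)$, the vectors $V$ and $X^\circ$ are jointly Gaussian, with coordinatewise correlation
$$\varrho=-\sqrt{\frac{vu^\circ}{(\sigma^2-v)(\sigma^2-u^\circ)}}.$$
Compare this with the coupling in which $V$ is degraded from $X^\circ$, which exists because $v>u^\circ$. That coupling has the same conditional marginals, and correlation
$$\varrho_0=\sqrt{\frac{u^\circ(\sigma^2-v)}{v(\sigma^2-u^\circ)}}.$$
Under it, $\mathbb E\langle\hat Y,\zeta^\circ\rangle=0$ by orthogonality. The term $\mathbb E\langle Y,\zeta^\circ\rangle$ is the same under both couplings.

Apply (2), conditionally on $(Y,M)$, to $\hat Y-Y$ and $\zeta^\circ$. The degree-zero terms cancel between the two couplings, and $|\varrho^k-\varrho_0^k|\le|\varrho|+\varrho_0$ for $k\ge1$. Hence
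$$\mathbb E\langle\hat Y,\zeta^\circ\rangle\le n(|\varrho|+\varrho_0)\sqrt{\Delta(\lambda)d}.$$
Since $u^\circ/(\sigma^2-u^\circ)\le u$,
$$|\varrho|+\varrho_0=\sqrt{\frac{u^\circ}{\sigma^2-u^\circ}}\;\frac{\sigma^2}{\sqrt{v(\sigma^2-v)}}\le\lambda\sqrt{\frac{u\sigma^2}{\lambda-1}}.$$
With $\beta(\lambda)=\lambda^2\sqrt{u\sigma^2/(\lambda-1)}$, inequality (16) becomes
$$\tfrac1nH(S|E)\le c+\beta(\lambda)\sqrt{\Delta(\lambda)d}-\Psi(\lambda)+\lambda\sigma\sqrt{\eta_m}+\delta_n. \tag{17}$$

Put $\lambda_1=2/(1+\nu)$, which lies in $(1,1/\nu)$. We claim that $\beta\sqrt{\Delta d}\le\Psi$ at some $\lambda\in(1,\lambda_1]$. Suppose not. Then $d>0$, and almost everywhere on this interval
$$(1/\Psi)'=\frac{\Delta}{2\Psi^2}\ge\frac1{2\beta^2d}.$$
Integrate, and use $1/\Psi(1)>0$ and $\Psi(\lambda_1)\ge(1/\nu-\lambda_1)d/2$. This gives
$$4>\Big(\frac1\nu-\lambda_1\Big)\int_1^{\lambda_1}\frac{\lambda-1}{u\sigma^2\lambda^4}\,d\lambda=\frac{(1-\nu)^3(2+\nu)}{24\,\nu(1+\nu)u\sigma^2}\ge\frac{(1-\nu)^3}{16\,\nu u(1+u)},$$
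which contradicts (6).

At a value of $\lambda$ given by the claim, $\lambda\sigma<2\sqrt2<3$. So (17) proves (i). ∎

## VI. Conclusion and Future Work

For fixed encoders and unconstrained storage, we determined the capacity region of Gaussian BISs under unlimited re-enrollment with any positive leakage of the enrollment noise. Lattice helper data with time sharing are optimal in this setting. Under condition (6), the same key capacity is approached with a number of enrollments independent of the block length.

Three problems remain open here. We do not know whether Theorem 2(i) holds without (6); outside that range we proved only a strict loss. We have not determined the region under a storage constraint. Finally, the exact capacity under unlimited reuse with $\tau=0$ and no perturbations is not settled by our argument, since the helper data may then have symmetries other than translations.
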